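\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\as}{\mathrel{{:}{\cdot}}}
\newcommand{\Jus}{\mathit{Jus}}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\Sy}{\mathfrak S}

\title{The Axioms of Analogical Proportions via a Single Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Analogical proportions are statements of the form `$a$ is to $b$ what $c$ is to $d$'. Anti\'c defined them in arbitrary algebras and examined thirteen properties, of which five always hold and eight can fail. This paper gives a short proof of his theorem directly from the definitions. One algebra with four elements refutes all eight properties, and five of the refutations end in the same false proportion. No non-empty set of justifications has to be computed. The argument also repairs the original disproofs of transitivity and central transitivity.
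\end{abstract}

\maketitle

\section{Introduction}

Reasoning by analogy carries a relationship between two objects over to two others. \citet{Antic22} made this precise in universal algebra: roughly, $a:b::c:d$ holds when the pairs $(a,b)$ and $(c,d)$ share a maximal set of term rewrite rules, called justifications. His main structural result \citep[Theorem~28]{Antic22} tests this relation against the axioms of \citet{Lepage03} and several further properties. Five of them hold in every algebra and eight do not.

Most of the original proof is spent on the eight failures. It passes through eight non-isomorphic algebras with up to six elements, and it calls on a Uniqueness Lemma, a Functional Proportion Theorem, and a description of the proportions in algebras without operations. The next example shows why much less is needed.

\begin{example}\label{exa:idea}
Let all permutations of $\{1,2,3\}$ be available as operations. Applying one permutation to two elements produces a proportion, so that
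\[
1:1::2:3,\qquad 1:2::2:1,\qquad 2:1::1:3.
\]
But $1:2::1:3$ is false, since an operation sending $1$ to $2$ cannot also send $1$ to $3$. This false proportion would follow from the first one above by exchanging the middle terms, and from the other two by transitivity.
\end{example}

The example already refutes four of the eight properties. Adjoining a fixed point $0$, named by a constant, refutes the other four. Everything is checked by one elementary lemma, which also yields the positive half of the theorem apart from the two symmetries built into the definition.

Sections~\ref{sec:prelim} and~\ref{sec:def} recall the framework. The whole proof is contained in Sections~\ref{sec:lemma} and~\ref{sec:axioms} and uses no outside result. Section~\ref{sec:related} says which ingredients come from earlier work, and explains why two of the original counter-examples need to be replaced.

\section{Preliminaries}\label{sec:prelim}

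Let $L$ be a language of function and constant symbols, and let $\A$ and $\B$ be $L$-algebras with non-empty universes $A$ and $B$. We use the same letter for a term and for the functions it induces. Writing $t(z)$ means that $t$ has no variable other than $z$; it may have none. A \emph{reduct} of an algebra is obtained by forgetting some symbols of its language. An \emph{isomorphism} is a bijection preserving all functions and constants.

\section{Analogical Proportions}\label{sec:def}

The following are Definitions~7 and~8 of \citet{Antic22}.

\begin{definition}
A \emph{rule} $s\to t$ is a pair of $L$-terms in which $t$ uses only variables of $s$. It \emph{justifies} the pair $(a,b)$ in $\A$ if some assignment of elements of $A$ to the variables gives $s$ the value $a$ and $t$ the value $b$. The set of these rules is $\Jus_\A(a,b)$. A rule is \emph{trivial} in $(\A,\B)$ if it justifies every pair in $\A$ and every pair in $\B$.
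\end{definition}

\begin{definition}\label{def:prop}
Let $a,b\in A$ and $c,d\in B$. The \emph{arrow proportion} $a\to b\as c\to d$ holds in $(\A,\B)$ if
\begin{enumerate}
\item[(i)] every rule in $\Jus_\A(a,b)\cup\Jus_\B(c,d)$ is trivial, or
\item[(ii)] $\Jus_\A(a,b)\cap\Jus_\B(c,d)$ contains a non-trivial rule and is not a proper subset of $\Jus_\A(a,b)\cap\Jus_\B(c,d')$ for any $d'\in B$.
\end{enumerate}
The \emph{analogical proportion} $a:b::c:d$ holds in $(\A,\B)$ if
\begin{align*}
a\to b\as c\to d\quad&\text{and}\quad b\to a\as d\to c\quad\text{hold in }(\A,\B),\text{ and}\\
c\to d\as a\to b\quad&\text{and}\quad d\to c\as b\to a\quad\text{hold in }(\B,\A).
\end{align*}
\end{definition}

\begin{notation}
The symbol $\models$ expresses that a proportion holds, and $\A$ abbreviates $(\A,\A)$.
\end{notation}

\section{Properties of Analogical Proportions}

\subsection{Arrow Lemma}\label{sec:lemma}

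The next lemma is the only place in the proof where maximality is examined.

\begin{lemma}[Arrow Lemma]\label{lem:arrow}
Let $a,b\in A$ and $c,d\in B$, and let $t(z)$ be a term.
\begin{enumerate}
\item If $\Jus_\A(a,b)=\Jus_\B(c,d)$, then $(\A,\B)\models a\to b\as c\to d$.
\item $(\A,\B)\models a\to t(a)\as c\to t(c)$.
\item If $\B=\A$ and $\A\models a\to t(a)\as a\to d$, then $d=t(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If (i) fails, the intersection in (ii) contains a non-trivial rule. It is all of $\Jus_\A(a,b)$, so no $d'$ can enlarge it.

If $|A|=|B|=1$, then every rule is trivial, and (2) and (3) are clear. Otherwise the rule $z\to t(z)$ is non-trivial, because it justifies $(x,y)$ exactly when $y=t(x)$.

(2) This rule lies in $\Jus_\A(a,t(a))\cap\Jus_\B(c,d')$ for $d'=t(c)$ and for no other $d'$. Hence (ii) holds.

(3) This rule excludes (i), so (ii) holds. Taking $d'=t(a)$ there gives $\Jus_\A(a,t(a))\subseteq\Jus_\A(a,d)$. Thus the rule justifies $(a,d)$, that is, $d=t(a)$.
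\end{proof}

\subsection{Axioms}\label{sec:axioms}

The first five properties considered by \citet[\S4.3]{Antic22} are
\begin{align*}
&(\A,\B)\models a:b::c:d\ \Leftrightarrow\ (\B,\A)\models c:d::a:b&&\text{(symmetry)},\\
&(\A,\B)\models a:b::c:d\ \Leftrightarrow\ (\A,\B)\models b:a::d:c&&\text{(inner symmetry)},\\
&(\A,\B)\models a:a::c:c&&\text{(inner reflexivity)},\\
&\A\models a:b::a:b&&\text{(reflexivity)},\\
&\A\models a:a::a:d\ \Leftrightarrow\ d=a&&\text{(determinism)}.
\end{align*}
We state the other eight within one algebra $\A$:\footnote{Anti\'c lets the last five range over pairs or triples of algebras. A counter-example within one algebra refutes those versions too.}
\begin{align*}
&a:b::c:d\ \Leftrightarrow\ a:c::b:d&&\text{(central permutation)},\\
&a:a::c:d\ \Rightarrow\ d=c&&\text{(strong inner reflexivity)},\\
&a:b::a:d\ \Rightarrow\ d=b&&\text{(strong reflexivity)},\\
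&a:b::b:a&&\text{(commutativity)},\\
&a:b::c:d\ \text{ and }\ c:d::e:f\ \Rightarrow\ a:b::e:f&&\text{(transitivity)},\\
&a:b::c:d\ \text{ and }\ b:e::d:f\ \Rightarrow\ a:e::c:f&&\text{(inner transitivity)},\\
&a:b::b:c\ \text{ and }\ b:c::c:d\ \Rightarrow\ a:b::c:d&&\text{(central transitivity)},\\
&a:b::c:d\text{ in a reduct of }\A\ \Rightarrow\ a:b::c:d\text{ in }\A&&\text{(monotonicity)}.
\end{align*}

Let $\Sy$ be the algebra on $\{0,1,2,3\}$ which has the constant $0$ and, as unary operations, the six permutations fixing $0$.

\begin{theorem}\label{thm:axioms}
Symmetry, inner symmetry, inner reflexivity, reflexivity, and determinism hold for all $L$-algebras, in every language $L$. Each of the other eight properties fails in $\Sy$.
\end{theorem}

\begin{proof}
Symmetry and inner symmetry only reorder the four arrow proportions in Definition~\ref{def:prop}. Reflexivity follows from Lemma~\ref{lem:arrow}(1). With $t(z):=z$, part (2) gives inner reflexivity, in particular $a:a::a:a$, and part (3) gives the other direction of determinism.

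Now work in $\Sy$. For each operation $\pi$, Lemma~\ref{lem:arrow}(2) applied to $\pi$ and $\pi^{-1}$ gives $a:\pi(a)::c:\pi(c)$. The cycles $(2\,3)$, $(1\,2)$, and $(2\,1\,3)$ therefore yield
\begin{equation}\label{equ:true}
\Sy\models 1:1::2:3,\qquad \Sy\models 1:2::2:1,\qquad \Sy\models 2:1::1:3,
\end{equation}
while Lemma~\ref{lem:arrow}(3) applied to $(1\,2)$ yields
\begin{equation}\label{equ:false}
\Sy\not\models 1:2::1:3.
\end{equation}
All operations are permutations fixing $0$. So if the left side of a rule has the value $0$, then so has its variable, if there is one, and hence so has the right side. This means
\begin{equation}\label{equ:empty}
\Jus_\Sy(0,b)=\emptyset\quad\text{for }b\neq 0.
\end{equation}
For non-zero $b$ and $d$ we thus have $0\to b\as 0\to d$ by Lemma~\ref{lem:arrow}(1), and $b\to 0\as d\to 0$ by Lemma~\ref{lem:arrow}(2) with $t(z):=0$. Consequently,
\begin{equation}\label{equ:zero}
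\Sy\models 0:2::0:3.
\end{equation}

Strong inner reflexivity fails by \eqref{equ:true}, and strong reflexivity fails by \eqref{equ:zero}. By \eqref{equ:empty}, nothing justifies $(0,1)$, whereas $z\to 0$ justifies $(1,0)$. So $1\to 0\as 0\to 1$ satisfies neither (i) nor (ii), and commutativity fails. Each of the five remaining properties would give $1:2::1:3$, contrary to \eqref{equ:false}:
\begin{itemize}
\item central permutation, from $1:1::2:3$;
\item transitivity and central transitivity, from $1:2::2:1$ and $2:1::1:3$;
\item inner transitivity, from $1:0::1:0$ (reflexivity) and $0:2::0:3$;
\item monotonicity, from the reduct to the empty language. There all rules have the form $z\to z$, so pairs of distinct elements have no justifications, and $1:2::1:3$ holds by Lemma~\ref{lem:arrow}(1).\qedhere
\end{itemize}
\end{proof}

\subsection{Isomorphism Theorems}

For completeness we add the two Isomorphism Theorems of \citet[Theorems~37 and~40]{Antic22}. The argument is his, with the maximality step supplied by Lemma~\ref{lem:arrow}.

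\begin{corollary}
Let $H:\A\to\mathfrak C$ and $G:\B\to\mathfrak D$ be isomorphisms, and let $a,b\in A$ and $c,d\in B$. Then $(\A,\mathfrak C)\models a:b::H(a):H(b)$, and
\[
(\A,\B)\models a:b::c:d\quad\Leftrightarrow\quad(\mathfrak C,\mathfrak D)\models H(a):H(b)::G(c):G(d).
\]
\end{corollary}

\begin{proof}
Both $H$ and $H^{-1}$ commute with the evaluation of terms. Hence $\Jus_\A(x,y)=\Jus_{\mathfrak C}(H(x),H(y))$ for all $x,y\in A$, and likewise for $G$. Lemma~\ref{lem:arrow}(1) gives the first claim. The second holds because Definition~\ref{def:prop}, including the notion of triviality, refers only to these sets.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Earlier Arguments}

The classification of the thirteen properties is due to \citet{Antic22}, and so are the ideas behind Lemma~\ref{lem:arrow}. Part (1) extracts his argument for reflexivity and for isomorphisms, which is extended to homomorphisms in \citet{AnticII}. Part (2) is the first clause of his Functional Proportion Theorem, and part (3) is his argument for determinism with an arbitrary term in place of $z$. The functional pattern $a:\pi(a)::c:\pi(c)$ also appears in \citet{Barbot19}.

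Three features of $\Sy$ have been seen separately. \citet{Antic22} refutes strong inner reflexivity by a transposition with a fixed point, and he notes that $a:b::a:d$ holds for distinct elements of a set without operations. \citet[Theorem~5]{AnticBool} shows that naming one of the two booleans destroys $1:0::0:1$.

The closest later treatment is \citet[Theorem~4]{AnticMono}, which refutes six of the eight properties one at a time, under the additional restriction that there is a single unary operation. It does not cover central transitivity or monotonicity, and its counter-example to transitivity is checked by computing and comparing infinite sets of justifications. What the present paper adds is one algebra for all eight failures, and the reduction of five of them, including all three kinds of transitivity, to \eqref{equ:false}.

\subsection{Transitivity}

In two of the counter-examples in \citet[Theorem~28]{Antic22}, a premise is false. Suppose that an algebra has no constants and that all its operations fix an element $o$. Then every rule justifies $(o,o)$, as in \citet[Example~2]{AnticMono}. By Definition~\ref{def:prop}, $x\to y\as o\to w$ therefore forces $\Jus(x,y)\subseteq\Jus(o,w)$. In the two algebras below, $g$ and $h$ fix every element whose image is not listed.
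\begin{enumerate}
\item The algebra offered for transitivity has $g(a)=b$, $g(c)=h(c)=d$, and $h(e)=f$. The premise $a:b::c:d$ requires $d\to c\as b\to a$. This fails, since $b$ is fixed and $h(z)\to z$ justifies $(d,c)$ but not $(b,a)$.
\item The algebra offered for central transitivity has $g(a)=b$, $g(b)=h(b)=c$, and $h(c)=d$. The premise $b:c::c:d$ requires $c\to b\as d\to c$. This fails, since $d$ is fixed and $g(z)\to z$ justifies $(c,b)$ but not $(d,c)$.
\end{enumerate}
In both cases the trouble lies in a reversed arrow. It cannot arise in \eqref{equ:true}, because the inverse of each operation of $\Sy$ is again an operation.

\section{Future Work}

If $a:b::a:d$ holds with $b\neq d$, then determinism and symmetry force $a,b,d$ to be distinct. An algebra violating all eight properties thus has at least three elements, and $\Sy$ has four.

\begin{problem}
Is there a three-element algebra in which all eight properties fail?
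\end{problem}

\section{Conclusion}

We proved Anti\'c's theorem on the axioms of analogical proportions from one lemma on arrow proportions. All of its negative statements are witnessed by the permutations of three points together with a named fixed point.

\end{document}
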